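\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\floatname{algorithm}{Mechanism}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pow}{\mathbb{P}}

\title{\bf No Dice, No Lies:\\ Truthful One-Sided Matching with Payments\\ and Two Queries per Agent on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In One-Sided Matching, a deterministic mechanism that sees the rankings of $n$ agents and asks each of them for two values can achieve distortion $O(\sqrt n)$. This is the guarantee of Random Priority, obtained without randomization or normalization. Random Priority, however, is truthful, while the query mechanisms take the answers on trust. We show that the same guarantee is attainable truthfully if agents have quasi-linear utilities, can be charged payments, and may be left unmatched. For unrestricted nonnegative values, we give a deterministic, ex post truthful and individually rational mechanism with distortion $O(\sqrt n)$ that makes at most $2n$ adaptive queries. At most four agents are asked three queries, and all others at most two. The distortion is asymptotically optimal among deterministic mechanisms with this budget, truthful or not, and without payments no deterministic truthful mechanism has finite distortion. General social choice is different: there, a deterministic truthful mechanism with finite distortion must, in the worst case, ask every agent about all but two of the alternatives.
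\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{distortion} of a mechanism measures how much social welfare it loses, in the worst case, by deciding without knowing the values of the agents \citep{PR06,survey}. A basic test case is \emph{One-Sided Matching}, in which $n$ items are distributed among $n$ agents who want one item each. If only rankings are available and values are normalized, the best distortion is $\Theta(\sqrt n)$. It is attained by Random Priority, which lets the agents pick in a random order \citep{FFZ14}.

\citet{peeking,fewqueries} proposed to supplement the rankings with a few \emph{value queries}. \citet{dice} then showed that two queries per agent can take the place of randomization: their deterministic mechanism \textsc{Match-TwoQueries} has distortion $O(\sqrt n)$ for unrestricted values. The tradeoff is now well understood. For constant $\lambda$, the best deterministic distortion with $\lambda$ queries per agent is $\Theta(n^{1/\lambda})$ \citep{ES25}, and $O(\log n)$ queries give constant distortion \citep{AFV26}.

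One property of Random Priority does not survive this exchange: it is \emph{truthful}. The answers to value queries come from the agents who compete for the items, and the mechanisms above reward exaggeration. The standard remedy is to charge payments, and a deterministic mechanism needs them here (Proposition~\ref{prop:money}). But payments cannot simply be added afterwards. Although \textsc{Match-TwoQueries} consists of a serial dictatorship followed by welfare maximization, no payment rule makes it truthful (Proposition~\ref{prop:old}). The textbook truthful mechanisms lie at two extremes. VCG is optimal but asks for all values. A second-price auction for the right to pick one item uses one query per agent but has distortion $n$. We therefore ask:

\begin{quote}
\emph{Can a couple of queries still replace randomization when the agents answer strategically?}
\end{quote}

\subsection{Results and Technical Overview}

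The answer is yes, in the usual auction model where utilities are quasi-linear and an agent may leave empty-handed. Our main result (Theorem~\ref{thm:main}) is a deterministic, ex post truthful, individually rational mechanism with distortion $O(\sqrt n)$ that makes at most $2n$ adaptive queries. It asks three queries to at most four agents, and at most two to everyone else. To our knowledge, no deterministic truthful mechanism with a constant number of queries per agent was known to have sublinear distortion for unrestricted values.

The four exceptions do not weaken the benchmark. Every deterministic mechanism that makes at most $(3-\varepsilon)n$ queries, however it distributes them, has distortion $\Omega(\sqrt n)$ for fixed $\varepsilon>0$ (Theorem~\ref{thm:lower}). So, with a budget of $2n$ queries, truthfulness costs only a constant factor.

Without incentives, the following plan works \citep{AFV26}. Find the largest value $T$, give its owner her favorite item, and let the other agents pick in turn, provided that they value their pick at about $T/\sqrt n$ or more. It is natural to sell the first pick in a second-price auction and the rest at the posted price $T/\sqrt n$. Three obstacles arise.

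\paragraph{The price depends on the reports.} An agent who raises $T$ prices out her competitors and frees their items. The items offered to her must therefore not depend on her own report. Simulating the sale again without her would cost a further query per agent. We instead prepare sales at many prices in a single pass, testing each agent at \emph{one} price chosen from the past alone. We call a rule for choosing these prices \emph{balanced} if, whatever $T$ turns out to be, the corresponding sale has enough buyers. We construct such a rule with only a constant-factor loss.

\paragraph{The auction winner may prefer the sale.} If she wins narrowly, her utility is close to zero, and she would rather buy a poor item cheaply. The welfare $T$, on which the plan relies, is then lost. We close the sale to those agents who come after all the other high bidders, unless it already has many buyers. This ensures that the last high bidder has a large surplus, or has no cheap option, or follows many buyers.

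\paragraph{An option that the winner declines must be passed on.} The runner-up has to receive it through a price that does not depend on her own report. Yet her report affects whether the winner declines. We grant her a rebate according to what the winner \emph{would} do if the two had the same favorite item. This single test guarantees both that they never take the same item and that one of them gets her favorite.

\paragraph{Other settings.} The mechanism also gives distortion $O(k\sqrt n)$ for $k$-Constrained Resource Allocation (Corollary~\ref{cor:alloc}). There is no analog for general social choice with $n\ge2$ agents and $m\ge 3$ alternatives. Using Roberts' theorem, we show that deterministic truthful mechanisms need $m-2$ queries per agent to achieve any finite distortion (Theorem~\ref{thm:sc}).

\paragraph{Roadmap.} Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:lower} contains the negative results for matching, and Section~\ref{sec:further} treats the other two settings. Section~\ref{sec:open} lists open problems.

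\subsection{Additional Related Work}

The closest papers are those of \citet{dice}, \citet{ES25} and \citet{AFV26}, whose guarantees assume honest answers. The plan described above is the two-query case of the Geometric Maximal Matching mechanism of \citet{AFV26}. Value queries have also been studied for stable matchings \citep{FK26}.

We borrow two ideas from combinatorial auctions. \citet{DNS12} combine a second-price auction with a fixed-price sale. They use randomization to separate the roles of the bidders, which avoids the obstacles above. \citet{BGN03} obtain deterministic truthful mechanisms by posting prices that depend on the largest value of the other bidders, in a setting with several copies of each good. We have one copy of each item and no randomness.

Most deterministic truthful mechanisms for multi-parameter bidders apply VCG to a fixed range of outcomes \citep{NR07}; see \citet{EG26} for a recent discussion. Ours is not built in this way. The stronger requirement of obvious strategyproofness cannot be met: for unit-demand bidders it rules out deterministic ratios better than the minimum of the numbers of bidders and items \citep{Ron24}, although randomization gives a constant \citep{RS25}.

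\section{Preliminaries on Matching, Queries, and Truthfulness}\label{sec:prelim}

There are $n\ge2$ agents, numbered $1,\dots,n$, and a set $\mathcal A$ of $n$ items. Words such as ``before'' and ``last'' refer to this numbering. The \emph{type} of agent $i$ consists of values $v_i:\mathcal A\to\mathbb R_{\ge0}$ and a strict ranking $\succ_i$ such that $a\succ_i b$ implies $v_i(a)\ge v_i(b)$. A \emph{profile} lists the types of all agents. A \emph{matching} $X$ gives distinct items to some of the agents. Its social welfare $\SW(X)$ is the sum of their values, and $\OPT$ is the largest welfare of any matching.

A deterministic \emph{mechanism} receives the rankings and then makes queries, each of which reveals one value $v_i(a)$ and may depend on earlier answers. It outputs a matching and a payment for each agent. The \emph{utility} of an agent is her value for her item (zero if she is unmatched) minus her payment. The \emph{distortion} is the supremum of $\OPT/\SW(Y)$ over all profiles with $\OPT>0$, where $Y$ is the output matching. Payments do not enter the welfare.

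\begin{definition}
A mechanism is \emph{(ex post) truthful} if, for every profile, no agent can increase her utility by reporting and answering according to a different type while the others follow their types. It is \emph{individually rational} if an agent who follows her type always has nonnegative utility.
\end{definition}

Only answers consistent with the submitted ranking are admissible. Every such set of answers extends to a type, so the definition covers all deviations. We use the \emph{taxation principle}: a mechanism is truthful if each agent faces a menu of priced options that does not depend on her type, and receives an option of maximum utility.

Let $f_i$ be the top-ranked item of agent $i$, and let $t_i=v_i(f_i)$. Write $\Pow=\{2^z:z\in\mathbb Z\}$. The \emph{scale} $s_i$ of $i$ is the largest element of $\Pow\cup\{0\}$ that is at most $t_i$, so $s_i\le t_i\le 2s_i$. With empty maxima equal to $0$, put
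\[
E_i=\max_{j<i}s_j,\qquad L_i=\max_{j>i}s_j,\qquad S_i=\max\{E_i,L_i\},\qquad S=\max_j s_j .
\]
Thus $S_i=S$ unless $i$ is the only agent of scale $S$. Finally, let $K=\max\{8,\lceil\sqrt n\,\rceil\}$.

\section{An Optimal Truthful Mechanism}\label{sec:main}

\begin{theorem}\label{thm:main}
For One-Sided Matching with quasi-linear utilities, in which agents may be left unmatched, there is a deterministic polynomial-time mechanism with nonnegative payments that is truthful, is individually rational, and has distortion $O(\sqrt n)$. It makes at most $2n$ queries. No agent is asked more than three, and at most four agents are asked more than two.
\end{theorem}

We do not optimize the constants. We begin with the procedure that prepares the sales.

Agent $i$ \emph{participates} if $i\ge5$ and $E_i>0$. The participants are visited in order. Each is given a \emph{tier} $\sigma_i\in\Pow$, which should be thought of as a guess of $S$, and each may or may not \emph{book}, as follows.
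\begin{itemize}
\item The \emph{leader} $\ell_i$ of $i$ is the first agent of scale $E_i$.
\item The \emph{blocked set} $R_i$ is the union of the sets $H_j$ over the agents $j<i$ who booked and satisfy $\sigma_j\ge\sigma_i$ or $j=\ell_i$.
\item The \emph{shortlist} $H_i$ consists of the three highest-ranked items of $i$ outside $R_i$, or of all items outside $R_i$ if there are fewer than three.
\item Agent $i$ \emph{books} if $H_i\neq\emptyset$ and her highest-ranked item $y_i\in H_i$ satisfies $v_i(y_i)\ge\sigma_i/K$.
\end{itemize}
Booking does not yet allocate anything. Note that agents who book in the same tier have disjoint shortlists.

\begin{definition}\label{def:balanced}
A \emph{tier rule} determines the tier of each participant from the scales and the booking decisions of the agents before her. It is \emph{balanced} if, for every profile with $S>0$, the number $B$ of agents who book in tier $S$ satisfies
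\[
\OPT\le 210\,(K+B)\,S .
\]
\end{definition}

If $S$ were known in advance, we could put everybody in tier $S$. A tier rule must succeed even if $S$ is set by the very last agent. We construct a balanced rule in Section~\ref{sec:tiers}, and fix one until then.

\subsection{The Mechanism}

The menu of agent $i$ offers three kinds of options: no item at no charge, any item of a \emph{sale set} $C_i$ at the \emph{sale price} $p_i$, and any item at all at the \emph{premium price} $P_i$. If $C_i\ne\emptyset$, let $c_i$ be her highest-ranked item in $C_i$. She \emph{buys on sale}, receiving $c_i$, if
\begin{equation}\label{eq:choice}
C_i\ne\emptyset\quad\text{and}\quad v_i(c_i)-p_i\ge\max\{0,\;t_i-P_i\}.
\end{equation}
Otherwise she \emph{buys at a premium}, receiving $f_i$, if $t_i\ge P_i$, and gets nothing if $t_i<P_i$. This choice maximizes her utility over the menu.

\paragraph{The sale.} Agent $i$ is \emph{late} if $2L_i<E_i$, and \emph{early} otherwise. She is \emph{admitted} if
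\begin{itemize}
\item she participates and $\sigma_i=S_i$, and
\item she is early, or at least $K$ agents before her booked in tier $S_i$.
\end{itemize}
Among the agents other than $i$, take the last one of scale $S_i$ and the last one of scale at least $S_i/2$. Let $F_i$ be the set of their favorite items, so $|F_i|\le2$. We set
\[
p_i=S_i/K,\qquad
C_i=\begin{cases}\mathcal A\setminus(R_i\cup F_i)&\text{if $i$ is admitted,}\\ \emptyset&\text{otherwise.}\end{cases}
\]

\paragraph{The premium price.} The \emph{standard} premium price is
\[
P_i=\max\{E_i,\,2L_i\},
\]
and it applies to every early agent. This completes the menus of the early agents. By construction:
\begin{itemize}
\item[$(*)$] Whether $i$ is early, her sale set, her sale price and her standard price are determined by the types of the agents before her and by the scales and favorite items of the agents after her.
\end{itemize}

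Now let $i$ be late, and let $d$ be the last agent before her of scale $E_i$. We call $d$ the \emph{rival} of $i$. The \emph{test profile} of $i$ is obtained by replacing her type with one whose favorite item is $f_d$ and whose top value is $E_i/2$. In the test profile $2L_d\ge E_i\ge E_d$, so $d$ is early. Her choice there is thus already defined, and by $(*)$ it does not depend on the rest of the replacement type. If $d$ buys on sale in the test profile, then $i$ gets a \emph{rebate} and $P_i=E_i/2$. Otherwise $i$ faces the standard price, which for a late agent is $E_i$.

\begin{algorithm}[ht]
\caption{\textsc{Truthful-Match}}
\begin{algorithmic}[1]
\State Query $t_i$ for every agent $i$; if $S=0$, return the empty matching and charge nothing
\For{every participant $i$, in order}
  \State Compute $\sigma_i$ by the balanced tier rule, and compute $R_i$ and $H_i$
  \State Determine whether $i$ books
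\EndFor
\State Give every agent her choice from her menu, and charge her its price
\end{algorithmic}
\end{algorithm}

We first analyze the outcome as a function of the whole profile. Lemma~\ref{lem:queries} then shows how to compute it with few queries.

\subsection{Analysis}

\begin{lemma}\label{lem:truthful}
\textsc{Truthful-Match} is truthful and individually rational, and its payments are nonnegative.
\end{lemma}

\begin{proof}
None of the quantities in $(*)$ depends on the type of $i$. Neither do her rival and her test profile, and hence neither does the rebate. So her menu is independent of her type. She receives a best option from it, also when $S=0$, since all her values are then zero. All prices are nonnegative, and she may always take nothing.
\end{proof}

From now on assume that $S>0$. Two agents, who may coincide, play a special role:
\[
g=\text{the last agent of scale }S,\qquad h=\text{the last agent of scale at least }S/2 .
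\]
Clearly $g\le h$ and $L_h\le S/4$. We record four observations.
\begin{itemize}
\item[(O1)] If $t_i\ge\max\{E_i,2L_i\}$, then $i=g$. Indeed, the right-hand side lies in $\Pow\cup\{0\}$, so $s_i\ge E_i$ and $s_i\ge2L_i$. Thus $s_i=S>L_i$.
\item[(O2)] If $i$ is late and $t_i\ge E_i/2$, then $i=h$. Indeed, $s_i\ge E_i/2$ and $S=\max\{E_i,s_i\}$, so $s_i\ge S/2$, while $L_i<E_i/2\le S/2$.
\item[(O3)] If $g\ne h$, then $s_h=L_g=S/2$ and $E_h=S$. So $g$ is early with $P_g=S$, and $h$ is late with rival $g$. The test profile of $h$ has the same scales as the real profile. By $(*)$, the only change that matters to $g$ is that the favorite item of $h$ becomes $f_g$.
\item[(O4)] If $j\notin\{g,h\}$, then $S_j=S$ and $F_j=\{f_g,f_h\}$. Call such an agent \emph{displaced} if she books in tier $S$ and $y_j\in\{f_g,f_h\}$. By the disjointness of shortlists, at most $|\{f_g,f_h\}|\le2$ agents are displaced.
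\end{itemize}

\begin{lemma}\label{lem:feasible}
No two agents receive the same item.
\end{lemma}

\begin{proof}
By (O1) and (O2), only $g$ and $h$ can buy at a premium. There are three kinds of conflict to exclude.

\emph{Two premium purchases.} Suppose that $g\neq h$, that both buy at a premium, and that $f_g=f_h$. By (O1), agent $h$ has the rebate, so $g$ buys on sale in the test profile of $h$. By (O3) and $f_g=f_h$, agent $g$ has the same menu in the real profile. So she buys on sale there too, a contradiction.

\emph{One purchase of each kind.} Suppose that $i$ buys on sale and $j\ne i$ buys at a premium. It suffices to show that $f_j\in F_i$. If $j=g$, then $j$ is the last agent of scale $S_i=S$. If $j=h\ne g$ and $S_i=S$, then $j$ is the last agent of scale at least $S_i/2$. If $j=h\neq g$ and $S_i<S$, then $S_i=s_h=S/2$, and $j$ is the last agent of that scale. In each case $f_j\in F_i$.

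\emph{Two purchases on sale.} Suppose that $j<i$ both buy on sale. Every item outside $R_j$ that $j$ ranks above $c_j$ lies in $F_j$. Since $|F_j|\le2$, we get $c_j\in H_j$. Moreover $v_j(y_j)\ge v_j(c_j)\ge p_j=\sigma_j/K$, so $j$ books. If $S_j\ge S_i$, then $\sigma_j\ge\sigma_i$. If $S_j<S_i$, then $j$ is the only agent of scale $S$, so $j=\ell_i$. Either way $H_j\subseteq R_i$, and therefore $c_i\ne c_j$.
\end{proof}

\begin{lemma}\label{lem:welfare}
The output $Y$ satisfies $\SW(Y)\ge (B-K-4)\,S/K$ and $\SW(Y)\ge S/2$.
\end{lemma}

\begin{proof}
Call an agent $j\notin\{g,h\}$ \emph{good} if she books in tier $S$, is admitted, and is not displaced. A good agent has $c_j=y_j$ and $v_j(c_j)\ge S/K=p_j$. So either \eqref{eq:choice} holds and she receives $c_j$, or $t_j>P_j$ and she receives $f_j$. In both cases her value is at least $S/K$.

Of the $B$ agents who book in tier $S$, discard the first $K$, the agents $g$ and $h$, and the displaced ones. The rest are good, which proves the first bound. For the second, we distinguish four cases.

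\emph{Case 1: $E_h<S$.} Then $h=g$ and $P_h\le\max\{E_h,2L_h\}\le S/2$. The utility of $h$, and hence also her value, is at least $t_h-P_h\ge S/2$.

In the remaining cases $E_h=S$. Thus $h$ is late, $S_h=S$, and $P_h\in\{S/2,S\}$.

\emph{Case 2: $h$ is admitted.} Since $h$ is late, at least $K$ agents before her book in tier $S$. Every $j<h$ is early, because $2L_j\ge S\ge E_j$. So all of these agents are good, except possibly $g$ and two displaced agents. The welfare is at least $(K-3)S/K\ge S/2$.

\emph{Case 3: $h$ is not admitted and $t_h\ge P_h$.} Then $h$ receives $f_h$, which she values at $S/2$ or more.

\emph{Case 4: $h$ is not admitted and $t_h<P_h$.} Then $S/2\le t_h<P_h\le S$, so $h\ne g$ and $h$ has no rebate. By (O3), this means that $g$ does not buy on sale in the test profile of $h$. In the real profile $g$ receives some item, because $t_g\ge S=P_g$. Suppose that this item is not $f_g$. Then she buys on sale and $c_g\ne f_g$. By (O3), passing to the test profile does not change her prices, her blocked set, or whether she is admitted, and the only item that can enter $F_g$ is $f_g$. Hence $c_g$ is still in her sale set, and \eqref{eq:choice} holds in the test profile too. This is a contradiction. So $g$ receives $f_g$, which she values at $S$ or more.
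\end{proof}

\begin{lemma}\label{lem:queries}
The matching and the payments can be computed with at most $2n$ queries, of which at most three go to any one agent, and with at most four agents asked more than two.
\end{lemma}

\begin{proof}
One query per agent reveals all top values and scales. By (O2), a late agent $i\ne h$ has $t_i<P_i$ with or without the rebate, so her outcome does not depend on it. The only test we need is therefore that of $h$, and only if she is late. In that case let $d$ be her rival.

It remains to learn who books and to evaluate \eqref{eq:choice}, for every agent in the real profile and for $d$ in the test profile. Non-participants have empty sale sets and need no further query. When the pass reaches a participant $i$, we already know $C_i$. If $i=d$, we also know her sale set in the test profile, where her tier and blocked set are the same as in the real one. Call the highest-ranked item of each of these sets, if it is nonempty, a \emph{target} of $i$. Every target is offered at price $\sigma_i/K$, and no target is ranked above $y_i$. For each target it suffices to learn its value, or to learn that its value is below $\sigma_i/K$.

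If $H_i=\emptyset$, there is nothing to ask. Otherwise we query $y_i$. If $i$ does not book, all her targets have value below $\sigma_i/K$ and we are done with her. If she books, we query her targets other than $y_i$. This takes at most two queries, unless $i=d$ and she has two distinct targets $z\succ_i z'$, both different from $y_i$. In that case we query $z$ first instead. If $v_i(z)\ge\sigma_i/K$, then she books, and we query $z'$. If not, both targets have value below $\sigma_i/K$, and we query $y_i$.

So every agent is asked at most three queries in total. A third query goes only to $g$, $h$, $d$, or a displaced agent. If $g\ne h$, then $d=g$ by (O3). If $g=h$, at most one agent is displaced by (O4). Hence at most four agents get a third query. The first four agents do not participate and are asked only one, so the total is at most $2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
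We use the tier rule of Theorem~\ref{thm:tiers} below, with which all steps take polynomial time. By Lemmas~\ref{lem:truthful}, \ref{lem:feasible} and~\ref{lem:queries}, only the distortion remains to be bounded. Lemma~\ref{lem:welfare} and $K\ge8$ give
\[
(K+B)S=(B-K-4)S+(2K+4)S\le K\cdot\SW(Y)+(4K+8)\cdot\SW(Y)\le 6K\cdot\SW(Y).
\]
Since the tier rule is balanced, $\OPT\le1260K\cdot\SW(Y)$.
\end{proof}

\subsection{Constructing a Balanced Tier Rule}\label{sec:tiers}

The rule works in rounds, with a welfare goal $W$ that doubles from one round to the next. In round $W$ it tries to collect bookings of total price $W$ in every tier $\sigma\le W$ that could still be equal to $S$.

Formally, a \emph{stage} is a pair $(W,\sigma)\in\Pow\times\Pow$ with $\sigma\le W$. Its \emph{round} is $W$ and its \emph{quota} is the integer $KW/\sigma$. Stages are ordered by increasing $W$ and, within a round, by \emph{decreasing} $\sigma$.

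\begin{algorithm}[ht]
\caption{\textsc{Descending-Tiers}, applied to participant $i$}
\begin{algorithmic}[1]
\State Find the first stage $(W,\sigma)$ with $\sigma\ge E_i$ in which fewer than $KW/\sigma$ agents have booked
\State Place $i$ in that stage and \Return $\sigma_i=\sigma$
\end{algorithmic}
\end{algorithm}

The stages with $\sigma\ge E_i$ form an infinite sequence that starts at $(E_i,E_i)$, and fewer than $n$ of them have met their quota. So the required stage exists and is found in at most $n$ steps.

The order within a round matters. The largest scale seen so far may keep growing, and going through the tiers upwards could lose about $KW$ of welfare in each of logarithmically many tiers. Going downwards makes these losses a geometric series.

\begin{theorem}\label{thm:tiers}
\textsc{Descending-Tiers} is a balanced tier rule.
\end{theorem}

\begin{proof}
The rule uses only the scales and booking decisions of earlier agents. As $i$ grows, neither $E_i$ nor the number of bookings in any stage decreases. Hence the participants are placed in a nondecreasing sequence of stages. Let $W^*$ be the round of the last participant, or $0$ if nobody participates. We first show that
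\begin{equation}\label{eq:opt}
\OPT\le105KW^*+24S .
\end{equation}

Let $X$ be an optimal matching. The first four agents contribute at most $8S$ to its welfare. The agents with $s_i>E_i$ have distinct scales, so they contribute at most $2(S+S/2+\cdots)=4S$. Every other agent $i$ with a positive contribution has $0<s_i\le E_i$. She therefore participates and contributes at most $2E_i$. Each such agent belongs to at least one of three classes.

\emph{Class 1: the leader $\ell_i$ booked and $X(i)\in H_{\ell_i}$.} The value of $E_i$ determines the leader, whose shortlist has at most three items. So there are at most three such agents for each value of $E_i$. The class contributes at most $6(S+S/2+\cdots)=12S$.

\emph{Class 2: $i$ does not book and $X(i)\notin R_i$.} Then $v_i(X(i))\le v_i(y_i)<\sigma_i/K\le W^*/K$. The class contributes at most $nW^*/K\le KW^*$.

\emph{Class 3: $i$ books, or $X(i)\in H_j$ for some $j<i$ who booked with $\sigma_j\ge\sigma_i$.} Fix a stage $(W,\sigma)$. The number of agents who book in a round at most $W$ and a tier at least $\sigma$ is at most
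\[
\sum_{W'\in\Pow,\;W'\le W}\ \ \sum_{\sigma'\in\Pow,\;\sigma'\ge\sigma}\frac{KW'}{\sigma'}=\frac{4KW}{\sigma}.
\]
Their shortlists cover at most $12KW/\sigma$ items, and $X$ gives each item to at most one agent. Adding the agents who book in the stage itself, we see that the stage contains at most $13KW/\sigma$ agents of Class~3.

Now fix a nonempty round $W$, and let $u$ be the last agent placed in it. Every agent $i$ of this round satisfies $\sigma_i\ge\sigma_u\ge E_u\ge E_i$. So the agents of Class~3 in this round contribute at most
\[
\sum_{\sigma\in\Pow,\;\sigma\ge E_u}\frac{13KW}{\sigma}\cdot2E_u=52KW .
\]
Summing over the rounds $W\le W^*$ gives at most $104KW^*$. Together with the other contributions, this proves~\eqref{eq:opt}.

If $W^*\le S$, then \eqref{eq:opt} and $K\ge8$ give $\OPT\le108KS$. Otherwise $W^*\ge2S$, and $(W^*/2,S)$ is a stage. The last participant skipped this stage, although its tier $S$ is at least the scale of every agent. So its quota had been met, and $B\ge KW^*/(2S)$. Now \eqref{eq:opt} gives $\OPT\le210BS+24S$. In both cases $\OPT\le210(K+B)S$.
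\end{proof}

\section{Lower Bounds and the Role of Payments}\label{sec:lower}

The lower bound of $\Omega(\sqrt n)$ by \citet{fewqueries} is stated for mechanisms that ask every agent at most two queries. Their construction, with blocks of items of growing size, adapts to a budget on the total number of queries.

\begin{theorem}\label{thm:lower}
Fix $\varepsilon\in(0,1]$. For all sufficiently large $n$, every deterministic mechanism that makes at most $(3-\varepsilon)n$ queries in total, truthful or not, has distortion at least $\varepsilon\sqrt n/32$.
\end{theorem}

\begin{proof}
All agents have the same ranking. It begins with three blocks $A_1,A_2,A_3$ of sizes $1$, $\lceil\sqrt n\,\rceil$ and $\lceil\varepsilon n/8\rceil$, whose items are worth $1$, $n^{-1/2}$ and $n^{-1}$, respectively. All other items are worth $0$. The output $Y$ has welfare at most $4$.

At least $\varepsilon n$ of the $3n$ agent--block pairs receive no query. So there is a block $A_r$ about which at least $\varepsilon n/3\ge2|A_r|$ agents are never asked. Choose $|A_r|$ of them whom $Y$ does not match into $A_r$, and multiply their values for the items of $A_r$ by $\sqrt n$. The new values agree with the rankings and with all answers. The output is still $Y$, and its welfare has not changed. Matching the chosen agents to $A_r$ now gives welfare at least $\varepsilon\sqrt n/8$.
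\end{proof}

The next observation is standard, and explains why we allow payments.

\begin{proposition}\label{prop:money}
A deterministic truthful mechanism without payments has infinite distortion, regardless of the number of queries.
\end{proposition}

\begin{proof}
Let agents $1$ and $2$ have values $1$ and $x>0$ for an item $a$, and let all other values be zero. If the distortion is finite, agent $2$ receives $a$ for some large $x$. By truthfulness she then receives $a$ for every $x>0$. Letting $x\to0$ gives a contradiction.
\end{proof}

Finally, we verify that a new allocation rule was needed.

\begin{proposition}\label{prop:old}
For $n=4$, no payment rule makes \textsc{Match-TwoQueries} \citep{dice} truthful. The same holds for Geometric Maximal Matching with two queries \citep{AFV26}.
\end{proposition}

\begin{proof}
All unspecified values are zero, and agent $1$ comes first in the order used by the mechanism. In each example we fix the other agents and compare two types of agent $1$, who would be charged $\pi$ and $\pi'$, respectively.

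In \textsc{Match-TwoQueries}, both queries to agent $1$ concern her favorite item, and the output maximizes the revealed welfare. Let $v_2(a)=5$ and $v_3(b)=1$. With values $(4,3)$ for $(a,b)$, agent $1$ receives neither item. With values $(0,2)$ she receives $b$. Truthfulness requires $\pi'-\pi\ge3$ for the first type and $\pi'-\pi\le2$ for the second.

For $n=4$, Geometric Maximal Matching gives the agent with the largest value $T$ her favorite item, and then lets the others pick items worth at least $T/2$ to them. Let $v_2(a)=10$. With values $(11,11)$ and $a\succ_1b$, agent $1$ receives $a$. With values $(9,6)$ she receives $b$. Truthfulness requires $\pi-\pi'\le0$ for the first type and $\pi-\pi'\ge3$ for the second.
\end{proof}

\section{Resource Allocation and General Social Choice}\label{sec:further}

In \emph{$k$-Constrained Resource Allocation}, $n$ agents have additive values over any number of items, and each agent may receive up to $k$ of them.

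\begin{corollary}\label{cor:alloc}
For $k$-Constrained Resource Allocation with quasi-linear utilities, \textsc{Truthful-Match} is truthful and individually rational, meets the query bounds of Theorem~\ref{thm:main}, and has distortion $O(k\sqrt n)$.
\end{corollary}

\begin{proof}
Section~\ref{sec:main} never uses the number of items. The mechanism gives each agent at most one item, so the incentives are unchanged. Keeping only the best item of each agent in an optimal allocation leaves a matching with at least a $1/k$ fraction of the welfare.
\end{proof}

In \emph{general social choice}, the agents have nonnegative values for $m$ alternatives, exactly one of which must be chosen. With honest answers, two queries per agent give distortion $O(\sqrt m)$; see \citet{dice} for $m=\Omega(n)$ and \citet{ES25} for the general case. Incentives end the parallel with matching.

We use the theorem of \citet{Roberts79} in the following form. Let $m\ge3$, and let $\Phi$ map the profiles $u\in(\mathbb R^m)^n$ onto the set of alternatives. If some payments make $\Phi$ truthful, then there are weights $w_i\ge0$, not all zero, and real constants $\gamma_x$ such that $\Phi(u)$ always maximizes the \emph{score} $\gamma_x+\sum_iw_iu_i(x)$ over the alternatives $x$.

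\begin{theorem}\label{thm:sc}
Let $n\ge2$ and $m\ge3$. For every deterministic truthful social choice mechanism with payments and finite distortion, there is a profile on which it asks every agent at least $m-2$ queries.
\end{theorem}

\begin{proof}
Given $u\in(\mathbb R^m)^n$, give agent $i$ the values $u_i(x)-\min_yu_i(y)$, and break ties in her ranking in a fixed order. Let $\Phi(u)$ be the output of the mechanism on this profile. Adding a constant to all values of an agent does not affect her incentives, so $\Phi$ is truthful with the payments of the mechanism. It is also onto: if only one alternative has positive welfare, finite distortion forces its selection. Thus Roberts' theorem applies.

All weights are positive. Otherwise, take agents $i,j$ with $w_i=0<w_j$. Let $j$ have a value for $x$ large enough that $x$ alone has the highest score, and let the value of $i$ for another alternative tend to infinity. This contradicts finite distortion.

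Choose $u_1,\dots,u_{n-1}$ generically, and then choose $u_n$ so that all alternatives have the same score. Every agent then has $m$ distinct values. Let $y=\Phi(u)$. Suppose that some agent $i$ is not asked about an alternative $x$ that is neither $y$ nor her least preferred one. A small increase of $u_i(x)$ changes no ranking and no answer, so the output remains $y$. But $x$ is now the only alternative with the highest score, a contradiction.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:open}

When payments are available and agents may be left unmatched, the best deterministic distortion for One-Sided Matching with $2n$ queries is $\Theta(\sqrt n)$, whether or not the mechanism has to be truthful. In general social choice, deterministic truthful mechanisms with finite distortion must elicit almost every value.

We do not know whether the four third queries can be avoided. In our mechanism they have a specific cause. When a premium buyer takes an item that an earlier agent has booked, we need that agent's value for the item in order to compute the buyer's menu, and her value for a replacement in order to serve her. It is also open whether a deterministic truthful mechanism can achieve distortion $o(\sqrt n)$ with a larger constant number of queries per agent, as is possible without incentives. Lastly, our argument uses that an agent can walk away and that the items have no preferences. It would be interesting to determine the truthful distortion when the matching must be perfect, and in Two-Sided and General Graph Matching, where each edge needs the consent of two agents.

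\end{document}
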